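\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TF}{\mathcal{TF}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\Hlip}{\textup{(\(\boldsymbol{H_{lip}}\))}}
\newcommand{\Hmeas}{\textup{(\(\boldsymbol{H_{meas}}\))}}
\newcommand{\Hbeta}{\textup{(\(\boldsymbol{H_{\beta}}\))}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
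\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Infinite Time Horizon McKean-Vlasov Control:\\ Comparison with Measurable Drift and Gain,\\ and Exact Growth Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the elliptic Hamilton-Jacobi-Bellman equation on the Wasserstein space associated with a discounted McKean-Vlasov control problem, with compact action space and no common noise. We prove a comparison principle when the drift and the gain are bounded and only Borel measurable in the state. The diffusion may be controlled; it is assumed bounded, uniformly elliptic, independent of the law and of vanishing mean oscillation. The dependence on the law has to be continuous only at absolutely continuous measures, with the drift Lipschitz in a weighted total variation norm. As in finite dimension, the test functions then contain a Sobolev term. The value function is the unique bounded viscosity solution for every positive discount rate. Both in this setting and for Lipschitz, possibly degenerate, dynamics with continuous gain, we also give a necessary and sufficient condition on a growth class for comparison to hold in it. The proofs rest on a characterization of semicontinuous sub- and supersolutions by optimality principles along Fokker-Planck flows.
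\end{abstract}

\section{Introduction}
The subject of this paper is uniqueness for the dynamic programming equation of a discounted control problem of McKean-Vlasov type. Given an \(m\)-dimensional Brownian motion \(B\) and a control \(\alpha\) with values in a compact set \(A\), the state evolves in \(\R^d\) according to
\begin{equation}\label{state}
dX_t=b(X_t,\Prob_{X_t},\alpha_t)\,dt+\sigma(X_t,\Prob_{X_t},\alpha_t)\,dB_t,
\end{equation}
and the controller maximizes
\[
\E\bigg[\int_0^{\infty}e^{-\beta t}f(X_t,\Prob_{X_t},\alpha_t)\,dt\bigg].
\]
The value is a function \(v\) of the initial law \(\mu\in\PP(\R^d)\). Formally, it solves the Hamilton-Jacobi-Bellman (HJB) equation
\begin{align}\label{HJB}
\beta v(\mu)=\int_{\R^d}\sup_{a\in A}\Big\{&f(x,\mu,a)+b(x,\mu,a)\cdot\partial_\mu v(\mu)(x)\nonumber\\
&+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,\mu,a)\,\partial_x\partial_\mu v(\mu)(x)\big)\Big\}\,\mu(dx).
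\end{align}

Rud\`a \cite[Theorem 5.14]{Ruda} proved that \(v\) is the only bounded and \(W_1\)-Lipschitz viscosity solution to \eqref{HJB}. That theorem assumes that \(b,\sigma,f\) are bounded and Lipschitz in the state and in the \(W_1\) distance, that \(\sigma\) is independent of the law and has two bounded derivatives, and that \(\beta\) is sufficiently large. Its proof is a reduction to the parabolic comparison principle developed, by particle approximation, in \cite{Cosso}, \cite{CTQ} and \cite{BCEQTZ}.

Other methods are available for parabolic equations on spaces of measures. Doubling of variables with negative Sobolev norms is used in \cite{SonerYan} and \cite{DaudinSeeger}. It has been extended to semicontinuous solutions and to general common noise in \cite{BEHZ1} and \cite{BEHZ2}. Controlled, degenerate volatilities are treated in \cite{ZTZ} by means of singular test functions on a space of processes. In the stationary case, Bertucci and Lions \cite{BertucciLions} compare unbounded solutions of convex first-order equations under a linear lower bound. To our knowledge, all these comparison results require coefficients that are continuous in the state.

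In finite dimension, continuity is not needed when the noise is nondegenerate. The \(L^p\)-viscosity theory of \cite{CCKS} and the Sobolev theory of \cite{DKL} allow measurable data, and de Feo \cite{deFeo} applies the former to stochastic control. This suggests asking whether \eqref{HJB} is well posed with measurable data as well. The finite-dimensional regularity theory does not apply directly, because the law of \(X\) evolves deterministically however strong the noise is.

\textbf{Our contribution:} The main result, Theorem \ref{main}, improves the uniqueness theorem of \cite{Ruda} in two directions.

The first concerns the coefficients. We prove comparison, and we show that \(v\) is continuous and is the unique bounded solution for every \(\beta>0\), when \(b\) and \(f\) are bounded and \emph{only Borel measurable in \(x\)}. Here \(\sigma(x,a)\) is bounded, uniformly elliptic and of vanishing mean oscillation (VMO), so it may be both controlled and discontinuous. Continuity in the law is required only at absolutely continuous measures, and \(b\) is Lipschitz in the law for a weighted total variation norm. Rank-based and sharp-range interactions are therefore admissible. For such data we add a Sobolev term to the test functions. Neither this term nor the VMO condition can simply be dropped (Examples \ref{exsmooth} and \ref{exvmo}).

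The second concerns the class of solutions. We show that comparison holds between all semicontinuous subsolutions \(u\) and supersolutions \(w\) with \(u-w\le C\rho\) \emph{if and only if}
\[
\liminf_{t\to\infty}e^{-\beta t}\rho(\mu_t)=0
\]
along every relaxed controlled flow of laws. This is proved in the measurable setting above. It is also proved for \(W_2\)-Lipschitz, possibly degenerate, \(b\) and \(\sigma\) and continuous \(f\), with smooth test functions only; if \(f\) is unbounded, \(\beta\) must then exceed the growth rate of second moments. In particular, for the coefficients of \cite[Theorem 5.14]{Ruda} and any \(\beta>0\), uniqueness holds among continuous functions of growth \(\exp(\gamma\|\mu\|_2)\) whenever \(\gamma\|b\|_\infty<\beta\). It may fail when equality holds. As in \cite{Ruda}, there is no common noise and supersolutions are tested on \(\PP(\R^d\times A)\).

We prove that viscosity inequalities are equivalent to optimality principles, a strategy known in finite dimension from \cite{Swiech} and \cite{Soravia}. The required flows are built by an Euler scheme based on the extremal shift of Krasovskii and Subbotin \cite{KS}; see \cite{Averboukh} for viability in spaces of measures. The iterates of this scheme are not laws of diffusions, so Krylov's estimate does not keep them away from the discontinuities of the data. We obtain a substitute from the viscosity inequality itself, by testing with one Sobolev function that penalizes all the exceptional sets of Lusin's theorem. The use of Sobolev correctors comes from \cite{CCKS}.

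Section \ref{secsetting} contains the assumptions and the control problem. Section \ref{seccompact} proves a compactness result for approximate flows. Section \ref{secHJB} is devoted to the HJB equation: optimality principles, existence and uniqueness. Two results on step controls are proved in Appendix \ref{app}.

\section{McKean-Vlasov SDEs and optimal control}\label{secsetting}
\subsection{Notation and assumptions}
Let \(A\subset\R^N\) be compact and nonempty, and fix \(p>d+2\). The spaces \(\PP\) carry the distance \(W_2\). We write \(\pr{g}{\mu}=\int g\,d\mu\) and
\[
\|\mu\|_2^2=\pr{|x|^2}{\mu},\qquad \|\mu-\mu'\|_*=\int(1+|x|)\,|\mu-\mu'|(dx).
\]
The letter \(Y\) stands for either \(\R^d\) or \(\R^d\times A\). \emph{If a measure on \(\R^d\times A\) is called \(\nu\), possibly with indices, then \(\mu\) and \(\pi\) with the same indices are its marginals on \(\R^d\) and on \(Y\).} Thus \(\pi=\mu\) in the first case and \(\pi=\nu\) in the second. Smooth functions on \(\R^d\times A\) are restrictions of smooth functions on \(\R^{d+N}\).

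Throughout, \(b,\sigma,f\) are Borel functions on \(\R^d\times\PP(\R^d)\times A\), continuous in \(a\), with
\[
|b|+|\sigma|\le M(1+|x|+\|\mu\|_2),\qquad |f|\le K(1+|x|^2+\|\mu\|_2^2).
\]
We put \(c=\sigma\sigma^T\) and \(\LL g=b\cdot D_xg+\frac12\operatorname{tr}(cD_x^2g)\). In integrals with respect to \(\nu\), the coefficients are evaluated at \((x,\mu,a)\). We always suppose that one of the following two sets of assumptions holds.

\begin{assumptions}[\(\boldsymbol{H_{meas}}\)]
\begin{enumerate}
\item[]
\item[(M1)] \(b,\sigma,f\) are bounded, \(\sigma\) does not depend on \(\mu\), and \(\lambda I\le c\le\lambda^{-1}I\) for some \(\lambda>0\).
\item[(M2)] \(c\) is VMO in \(x\), uniformly in \(a\):
\[
\lim_{r\to0}\ \sup_{z\in\R^d}\ r^{-2d}\int_{B_r(z)}\int_{B_r(z)}\sup_{a\in A}|c(x,a)-c(y,a)|\,dx\,dy=0.
\]
\item[(M3)] For each \(x\), the maps \(b(x,\cdot,\cdot)\) and \(f(x,\cdot,\cdot)\) are continuous at every \((\mu,a)\) such that \(\mu\) is absolutely continuous.
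\item[(M4)] \(|b(x,\mu,a)-b(x,\mu',a)|\le L\|\mu-\mu'\|_*\) for some constant \(L\).
\end{enumerate}
\end{assumptions}

\begin{assumptions}[\(\boldsymbol{H_{lip}}\)]
The functions \(b\) and \(\sigma\) are Lipschitz in \((x,\mu)\) for the distance \(W_2\), uniformly in \(a\), and \(f\) is jointly continuous.
\end{assumptions}

\begin{example}
Conditions (M3) and (M4) hold for coefficients \(b_0(x,\int k(x,y)\mu(dy),a)\) with \(b_0\) and \(k\) bounded and Borel, provided that \(b_0\) is continuous in \(a\) and uniformly Lipschitz in its second argument, and each \(k(x,\cdot)\) is continuous almost everywhere. Examples are \(k=\one_{\{y\le x\}}\) for \(d=1\) and \(k=(y-x)\one_{\{|x-y|\le1\}}\). Such coefficients are in general discontinuous in both \(x\) and \(\mu\). \qed
\end{example}

We use the following known results.
\begin{enumerate}
\item[(T1)] \emph{Superposition} \cite[Theorem 2.5]{Trevisan}. Let a weakly continuous curve of probability measures solve a linear Fokker-Planck equation on \([0,T]\), with Borel drift and diffusion matrix that are integrable along the curve. Then it is the curve of marginals of a weak solution to the corresponding SDE.
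\item[(T2)] \emph{Krylov's estimate} \cite[Theorems 2.3.4 and 2.10.1]{Krylov}. If an It\^o process \(X\) has bounded drift and diffusion matrix between \(\lambda I\) and \(\lambda^{-1}I\), then \(\E\int_0^T|k(t,X_t)|\,dt\le C\|k\|_{L^p}\). The constant depends only on \(d,p,T\) and these bounds. It\^o's formula holds for \(W^{1,2}_p\) functions on a cylinder over a ball, up to the exit time.
\item[(T3)] \emph{Sobolev solvability} \cite[Theorems 1.1, 1.2 and Remark 1.3]{DKL}. Let \(D\) be a ball. For \(k\in L^p(D)\), the equation
\[
\sup_{\lambda I\le c'\le\lambda^{-1}I}\tfrac12\operatorname{tr}(c'D^2\eta)=-k
\]
has a solution with \(\|\eta\|_{W^{2,p}(D)}\le C\|k\|_{L^p(D)}\). Under (M1) and (M2), if \(\tilde b,g\) are bounded Borel functions of \((t,x,a)\), continuous in \(a\), then
\[
\partial_tV+\sup_{a\in A}\big\{\tilde b\cdot DV+\tfrac12\operatorname{tr}(cD^2V)+g\big\}=0
\]
has a solution \(V\in W^{1,2}_p((0,T)\times D)\) vanishing for \(t=T\) and for \(x\in\partial D\).
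\item[(T4)] \emph{Weak well-posedness} \cite[Theorem 2.6.1]{Krylov}, \cite{KrylovVMO}. Under (M1) and (M2), with \(\tilde b\) as above and \(a\) fixed, the SDE with coefficients \(\tilde b(t,x,a)\), \(\sigma(x,a)\) has a weak solution from every initial point, unique in law.
\end{enumerate}
By uniqueness, the law in (T4) is a Borel function of the initial point and of \(a\). Both may therefore be taken random, and solutions may be concatenated.

\subsection{Dynamics of the controlled system}
A \emph{weak control} is a solution \((X,\alpha,B)\) to \eqref{state} on some filtered probability space, with \(\alpha\) progressive and \(X_0\) square integrable. It is a \emph{step control} if \(\alpha\) is constant in time on each interval \([t_k,t_{k+1})\) of a deterministic grid. We mostly work with the laws of \((X_t,\alpha_t)\).

\begin{definition}
A \(Y\)-flow is a Borel curve \(\nu=(\nu_t)\) in \(\PP(\R^d\times A)\) such that \(t\mapsto\pi_t\) is continuous and
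\begin{equation}\label{FP}
\pr{g}{\pi_t}=\pr{g}{\pi_0}+\int_0^t\pr{\LL g}{\nu_s}\,ds\qquad\text{for all }t\text{ and all }g\in C_c^\infty(Y).
\end{equation}
It is called a relaxed flow if \(Y=\R^d\), and a frozen flow if \(Y=\R^d\times A\). The set of relaxed flows on \([0,\infty)\) starting from \(\mu_0\) is denoted by \(\RR(\mu_0)\).
\end{definition}

Every weak control generates a relaxed flow, and every frozen flow is a relaxed flow. For a step control, the laws of \((X_t,\alpha_{t_k})\) form a frozen flow on \([t_k,t_{k+1}]\).

Conversely, by (T1), the marginals \(\mu_t\) of a relaxed flow are those of an It\^o process, whose coefficients are the averages of \(b\) and \(c\) under \(\nu_t(da\,|\,x)\). Applying (T1) in \(\R^{d+N}\), we see that a frozen flow is generated by a weak control that is constant in time. Hence, for every \(Y\)-flow and \(s,t\le T\),
\begin{equation}\label{moments}
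\begin{gathered}
1+\|\mu_t\|_2^2\le e^{(6M^2+1)t}(1+\|\mu_0\|_2^2),\\
W_2(\pi_t,\pi_s)\le C_T(1+\|\mu_0\|_2)|t-s|^{1/2}.
\end{gathered}
\end{equation}
Under \Hmeas, (T2) applies along flows. In particular \(\mu_t\) is then absolutely continuous for almost every \(t\).

\begin{lemma}\label{frozen}
From each \(\nu_0\in\PP(\R^d\times A)\) there starts exactly one frozen flow.
\end{lemma}
The proof is given in Appendix \ref{app}. The lemma shows that every relaxed flow on \([0,T]\) extends to \([0,\infty)\).

\subsection{Gain functional and optimization problem}
The following is also in force from now on.
\begin{assumptions}[\(\boldsymbol{H_{\beta}}\)]
We have \(\beta>0\). Moreover, either \(f\) is bounded, or there are \(\kappa<\beta\) and \(C\) such that
\begin{equation}\label{kappa}
1+\|\mu_t\|_2^2\le Ce^{\kappa t}(1+\|\mu_0\|_2^2)\quad\text{along every relaxed flow.}
\end{equation}
\end{assumptions}
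By \eqref{moments}, it is enough that \(\beta>6M^2+1\). If \(b\) and \(\sigma\) are bounded, every \(\beta>0\) is allowed. Define
\[
F(\nu)=\pr{f}{\nu},\qquad J_t(\nu)=\int_0^te^{-\beta s}F(\nu_s)\,ds,\qquad v(\mu_0)=\sup_{\nu\in\RR(\mu_0)}J_\infty(\nu).
\]
Then \(|v(\mu)|\le C(1+\|\mu\|_2^2)\), and \(v\) is bounded if \(f\) is. The same bounds hold for the lower semicontinuous envelope \(v_*\). Taking \(\kappa=0\) when \(f\) is bounded, we get along every relaxed flow
\begin{equation}\label{tail}
|J_\infty(\nu)-J_T(\nu)|+e^{-\beta T}|v_*(\mu_T)|\le Ce^{-(\beta-\kappa)T}(1+\|\mu_0\|_2^2).
\end{equation}
Relaxed flows can be shifted and concatenated, which gives the dynamic programming principle
\begin{equation}\label{DPP}
v(\mu_0)=\sup_{\nu\in\RR(\mu_0)}\big\{J_t(\nu)+e^{-\beta t}v(\mu_t)\big\}.
\end{equation}
The next result, also proved in Appendix \ref{app}, shows that relaxation does not change the value.

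\begin{proposition}\label{step}
Let \(\nu\) be a relaxed flow on \([0,T]\). There are step controls with initial law \(\mu_0\) whose flows \(\nu^n\) satisfy \(\mu^n_T\to\mu_T\) and \(J_T(\nu^n)\to J_T(\nu)\).
\end{proposition}

\begin{remark}\label{samevalue}
By \eqref{tail}, \(v\) is thus the limit as \(T\to\infty\) of the supremum of \(J_T\) over weak controls, or over step controls. Under the hypotheses of \cite{Ruda}, it coincides with the value function defined there in strong form. Indeed, that value depends only on the law of the initial condition \cite[Theorem 4.3]{Ruda}. We may therefore choose the initial condition so that independent uniform variables remain available at time \(0\). Given a step control with flow \(\nu\), use these variables to draw \(\alpha_{t_k}\) from \(\nu_{t_k}(da\,|\,X_{t_k})\). By Lemma \ref{frozen}, this strong control generates the same flow. \qed
\end{remark}

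\section{Compactness of approximate flows}\label{seccompact}
\subsection{Auxiliary functions}
We first introduce functions that measure tails. For \(R\ge0\), set
\[
\chi_R(x)=G_R(r),\qquad G_R(r)=\frac{r^2}{r+R},\qquad r=1+|x|^2.
\]
We have \(\chi_R\downarrow0\) as \(R\to\infty\), and \(\chi_R\ge r/2\) where \(r\ge R\). Hence a subset of \(\PP(Y)\) is relatively compact if and only if \(\pr{\chi_R}{\cdot}\to0\) uniformly on it.

A computation gives \(0<G_R'\le1\), \(rG_R'\le2G_R\) and \(0\le rG_R''\le G_R'\). So \(D^2\chi_R\) is bounded uniformly in \(R\), and \(\LL\chi_R\le CG_R'(r)(r+\pr{r}{\mu})\). Since \(G_R'\) is nondecreasing, \(\pr{G_R'(r)}{\mu}\pr{r}{\mu}\le\pr{rG_R'(r)}{\mu}\). There is thus a constant \(C_0>0\), independent of \(R\) and \(\nu\), such that
\begin{equation}\label{lyap}
\pr{\LL\chi_R}{\nu}\le C_0\pr{\chi_R}{\nu}.
\end{equation}

Next, choose \(g_j\in C_c^\infty(Y)\) with \(\sum_j\|g_j\|_{C^2}^2\le1\), whose span is dense in \(C_c^\infty(Y)\) for the \(C^2\) norm. Define two maps with values in \(\ell^2\):
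\[
\Gamma(\pi)=(\pr{g_j}{\pi})_j,\qquad \dot\Gamma(\nu)=(\pr{\LL g_j}{\nu})_j.
\]
The map \(\Gamma\) is bounded, Lipschitz and injective, and \(|\dot\Gamma(\nu)|\le C(1+\|\mu\|_2^2)\).

Finally, we construct the function that penalizes the discontinuities of the data.

\begin{lemma}\label{barrier}
Assume \Hmeas. There are decreasing open sets \(E_j\subset\R^d\), \(j\ge1\), a constant \(\kappa_0>0\) and \(\bar\eta\in W^{2,p}(\R^d)\) such that, with \(\Lambda=\kappa_0\sum_j\one_{E_j}\):
\begin{enumerate}
\item[(i)] the restrictions of \(b,c,f\) to \(E_j^c\times\PP(\R^d)\times A\) are continuous at every point \((x,\mu,a)\) with \(\mu\) absolutely continuous;
\item[(ii)] \(\Lambda\in L^p(\R^d)\), \(|\bar\eta|\le1\), and \(\LL\bar\eta\le1-\Lambda\) for almost every \(x\) and all \((\mu,a)\).
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is a form of the Scorza-Dragoni theorem. Let \((O_i)\) be a countable base of \(\PP(\R^d)\times A\), and let \(k\) range over the components of \(b,c,f\). The functions \(x\mapsto\sup_{O_i}k(x,\cdot)\) and \(x\mapsto\inf_{O_i}k(x,\cdot)\) are Lebesgue measurable by the projection theorem. Lusin's theorem gives decreasing open sets \(E_j\), of measure at most \(2^{-j}\), such that all these functions have continuous restrictions to \(E_j^c\). If \((x_n,\mu_n,a_n)\to(x,\mu,a)\) with \(x_n\notin E_j\), then
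\[
\inf_{O_i}k(x,\cdot)\le\liminf_nk(x_n,\mu_n,a_n)\le\limsup_nk(x_n,\mu_n,a_n)\le\sup_{O_i}k(x,\cdot)
\]
for every \(O_i\ni(\mu,a)\). Together with (M3), this proves (i).

The function \(\Lambda_0=\sum_j\one_{E_j}\) belongs to \(L^p\). Let \((\zeta_z)_{z\in\mathbb Z^d}\) be a smooth partition of unity formed by translates of one nonnegative function, with supports in translates \(D_z\) of one ball. Let \(\eta_z\) solve the elliptic equation in (T3) on \(D_z\) with \(k=\Lambda_0\). Then \(\eta=\sum_z\zeta_z\eta_z\) belongs to \(W^{2,p}(\R^d)\). By Sobolev embedding, \(\eta_z\) and \(D\eta_z\) are bounded uniformly in \(z\). Therefore \(\eta\) is bounded and
\[
\LL\eta\le C+\sum_z\zeta_z\,\tfrac12\operatorname{tr}(cD^2\eta_z)\le C-\Lambda_0.
\]
Take \(\bar\eta=\kappa_0\eta\) with \(\kappa_0\) small.
\end{proof}

Under \Hlip\ we set \(\bar\eta=\Lambda=0\).

\subsection{The compactness result}
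\begin{proposition}\label{compact}
Let \(\KK\subset\PP(Y)\) be compact, and let \(\nu^n:[0,T]\to\PP(\R^d\times A)\) be Borel curves such that
\begin{enumerate}
\item[(i)] \(\sup_t\operatorname{dist}(\pi^n_t,\KK)\to0\);
\item[(ii)] \(\sup_t\big|\Gamma(\pi^n_t)-\Gamma(\pi^n_0)-\int_0^t\dot\Gamma(\nu^n_s)\,ds\big|\to0\);
\item[(iii)] \(\sup_n\int_0^T\pr{\Lambda}{\nu^n_t}\,dt<\infty\).
\end{enumerate}
Then there is a \(Y\)-flow \(\nu\) such that, along a subsequence, \(\pi^n\to\pi\) uniformly, \(dt\,\nu^n_t\to dt\,\nu_t\) weakly, and \(J_t(\nu^n)\to J_t(\nu)\) for every \(t\le T\). The hypotheses hold for any sequence of \(Y\)-flows whose initial values \(\pi^n_0\) converge.
\end{proposition}
\begin{proof}
The map \(\Gamma\) is a homeomorphism of \(\KK\) onto its image, and \(\dot\Gamma(\nu^n_s)\) is uniformly bounded for large \(n\). By (i), (ii) and the Arzel\`a-Ascoli argument, a subsequence of \(\pi^n\) converges uniformly to a continuous curve \(\pi\). By tightness we may also assume that \(dt\,\nu^n_t\to dt\,\nu_t\). After a change on a null set of times, \(\nu_t\) has marginal \(\pi_t\) for all \(t\).

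By Skorokhod's theorem, there are random variables \((S_n,\xi_n,a_n)\to(S,\xi,a)\) almost surely, with laws \(T^{-1}dt\,\nu^n_t\) and \(T^{-1}dt\,\nu_t\). Then
\[
Z_n:=(\xi_n,\mu^n_{S_n},a_n)\to Z:=(\xi,\mu_S,a)\quad\text{almost surely.}
\]
We claim that
\begin{equation}\label{L1}
k(Z_n)\to k(Z)\ \text{ in }L^1\qquad\text{for }k=b,c,f.
\end{equation}
The claim gives the convergence of \(J_t\). It also lets us pass to the limit in (ii), which yields \eqref{FP} for each \(g_j\), and hence for all \(g\).

Under \Hlip, \eqref{L1} follows from continuity and from the uniform integrability of \(|\xi_n|^2\).

Assume \Hmeas. Along a subsequence, \(b(Z_n)\) and \(c(Z_n)\) have weak limits in \(L^2\). Pass to the limit in (ii) and condition these limits on \((S,\xi)\). We find that \((\mu_t)\) solves a linear Fokker-Planck equation with bounded drift and with diffusion matrix between \(\lambda I\) and \(\lambda^{-1}I\). By (T1) and (T2), \(\mu_S\) is almost surely absolutely continuous. Lemma \ref{barrier}(i) now gives
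\[
\one_{\{\xi_n\notin E_j,\ \xi\notin E_j\}}\,|k(Z_n)-k(Z)|\to0\quad\text{almost surely.}
\]
Since \(\Lambda\ge\kappa_0j\) on \(E_j\), (iii) implies \(\Prob(\xi_n\in E_j)\le C/j\). The same bound holds for \(\xi\) because \(E_j\) is open. Thus \(\limsup_n\E|k(Z_n)-k(Z)|\le C/j\) for every \(j\), which proves \eqref{L1}.

For \(Y\)-flows, (ii) is trivial and (iii) follows from (T2). Moreover \eqref{lyap} gives \(\pr{\chi_R}{\pi^n_t}\le e^{C_0t}\pr{\chi_R}{\pi^n_0}\), which implies (i).
\end{proof}

\section{Hamilton-Jacobi-Bellman equation}\label{secHJB}
\subsection{Test functions and viscosity solutions}
As in \cite{Ruda}, \(\TF(\R^d)\) is the set of continuously L-differentiable functions \(\phi\) on \(\PP(\R^d)\) such that \(\partial_\mu\phi\) and \(\partial_x\partial_\mu\phi\) exist, are jointly continuous, and satisfy
\[
|\partial_\mu\phi(\mu)(x)|\le C(1+|x|),\qquad|\partial_x\partial_\mu\phi(\mu)(x)|\le C.
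\]
The set \(\TF(\R^d\times A)\) consists of the restrictions of elements of \(\TF(\R^{d+N})\). For these, \(\partial_\mu\phi\) denotes the first \(d\) components of the Lions derivative.

A \emph{test function} on \(\PP(Y)\) is a function
\[
\phi(\pi)=\phi_0(\pi)+\pr{\eta}{\pi},\qquad\phi_0\in\TF(Y),
\]
where \(\eta=0\) under \Hlip\ and \(\eta\in W^{2,p}(\R^d)\) under \Hmeas. Under \Hlip\ every \(\nu\) is called \emph{admissible} for \(\phi\). Under \Hmeas, \(\nu\) is admissible if \(\mu\) is absolutely continuous and \(\pr{|D^2\eta|}{\mu}<\infty\). For admissible \(\nu\) we set
\[
H^\phi(\nu)=\Big\langle f+b\cdot\partial_\mu\phi_0(\pi)+\tfrac12\operatorname{tr}\big(c\,\partial_x\partial_\mu\phi_0(\pi)\big)+\LL\eta,\ \nu\Big\rangle.
\]
Along a \(Y\)-flow, \(\nu_t\) is admissible for almost every \(t\), and
\begin{equation}\label{chain}
J_t(\nu)+e^{-\beta t}\phi(\pi_t)=\phi(\pi_0)+\int_0^te^{-\beta s}\big(H^\phi(\nu_s)-\beta\phi(\pi_s)\big)\,ds.
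\end{equation}
For \(\phi_0\), this is It\^o's formula for laws \cite[Theorem 5.99]{CD}, applied to the process given by (T1). Since \(\partial_x\partial_\mu\phi_0\) is bounded, a truncation shows that square integrability of the coefficients suffices. For \(\eta\), it follows from \eqref{FP}, (T2) and the density of \(C_c^\infty\) in \(W^{2,p}\).

\begin{definition}\label{defvisc}
An upper semicontinuous \(U:\PP(Y)\to\R\) is a \(Y\)-subsolution for the gain \(f\) if, whenever \(\phi\) is a test function and \(U-\phi\) has a local maximum at \(\hat\pi\),
\[
\beta U(\hat\pi)\le\overline H^\phi(\hat\pi):=\lim_{r\downarrow0}\ \sup\big\{H^\phi(\nu):\ \nu\text{ admissible},\ W_2(\pi,\hat\pi)<r\big\}.
\]
A viscosity subsolution to \eqref{HJB} is an \(\R^d\)-subsolution for \(f\). A function \(w:\PP(\R^d)\to\R\) is a viscosity supersolution if \(\nu\mapsto-w(\mu)\) is an \((\R^d\times A)\)-subsolution for \(-f\). A viscosity solution is a function with both properties.
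\end{definition}

\begin{remark}\label{samedef}
Under \Hlip, \(H^\phi\) is continuous, and the inequalities above are those of \cite[Definitions 5.6 and 5.7]{Ruda}. Only global extrema are used there. For functions of at most quadratic growth this makes no difference. Indeed, the function
\[
\Delta(\pi)=|\Gamma(\pi)-\Gamma(\hat\pi)|^2+\sqrt{1+\pr{\chi_0}{\pi-\hat\pi}^2}-1
\]
belongs to \(\TF(Y)\), tends to \(0\) exactly when \(\pi\to\hat\pi\), and is at least \(\pr{\chi_0}{\pi}-C\). A local maximum at \(\hat\pi\) becomes global if we add \(\zeta(\Delta)\) to \(\phi\), for a suitable smooth \(\zeta\) that vanishes near \(0\) and is eventually affine. \qed
\end{remark}

\subsection{Optimality principles}
Balls of \(\PP(Y)\) are not compact, and functions with compact sublevel sets grow too fast to be test functions. The next two lemmas deal with this. The first is proved by an iteration in the manner of Borwein and Preiss \cite{BP}.

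\begin{lemma}\label{VP}
Let \(G\) be real valued, upper semicontinuous and bounded above on a closed ball of \(\PP(Y)\), and let \(\eps>0\). There is a function \(\psi=\sum_{k\ge1}\eps2^{-k}\chi_{R_k}\) such that \(G-\pr{\psi}{\cdot}\) attains its maximum on the ball.
\end{lemma}
\begin{proof}
Start from \(G^0=G\), and write \(s_k=\sup G^k\). Given \(G^{k-1}\), choose \(\pi_k\) with \(G^{k-1}(\pi_k)\ge s_{k-1}-4^{-k}\). Then choose \(R_k\) with \(\eps2^{-k}\pr{\chi_{R_k}}{\pi_k}\le4^{-k}\), and set \(G^k=G^{k-1}-\eps2^{-k}\pr{\chi_{R_k}}{\cdot}\). We obtain \(s_k\ge G^k(\pi_k)\ge s_{k-1}-2\cdot4^{-k}\). For \(n\ge k\) it follows that
\[
\eps2^{-k}\pr{\chi_{R_k}}{\pi_n}\le G^{k-1}(\pi_n)-G^n(\pi_n)\le s_{k-1}-G^n(\pi_n)\le3\cdot4^{-k}.
\]
Hence \((\pi_n)\) has a cluster point \(\pi\). By upper semicontinuity, \(G^k(\pi)\ge\lim_ns_n\ge\sup(G-\pr{\psi}{\cdot})\) for every \(k\). Let \(k\to\infty\).
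\end{proof}

We call \emph{weight} a function \(\Phi=\sum_{k\ge0}\chi_{R_k}\) with \(0=R_0<R_1<\cdots\). Since \(\Phi\ge(k+1)\chi_{R_k}\), the sublevel sets of \(\pr{\Phi}{\cdot}\) are compact. Each element of \(\PP(Y)\) integrates some weight.

\begin{lemma}\label{weight}
Let \(U\) be a \(Y\)-subsolution, \(\phi\) a test function and \(\Phi\) a weight. Let \(\Theta(s)=\gamma((s-y)^+)^2\) with \(\gamma,y>0\). If \(U-\phi-\Theta(\pr{\Phi}{\cdot})\) has a local maximum at \(\hat\pi\), and \(\hat s=\pr{\Phi}{\hat\pi}\) is finite, then
\[
\beta U(\hat\pi)\le\overline H^\phi(\hat\pi)+C_0\,\hat s\,\Theta'(\hat s).
\]
\end{lemma}
\begin{proof}
Fix a closed ball around \(\hat\pi\) on which the maximum is global and \(U-\phi\) is bounded above. Let \(\phi_1=|\Gamma(\cdot)-\Gamma(\hat\pi)|^2\) and \(\Phi_n=\sum_{k\le n}\chi_{R_k}\). Lemma \ref{VP} with \(\eps=1/n\) gives \(0\le\psi_n\le\chi_0/n\) and a maximum point \(\pi_n\), on the ball, of
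\[
U-\phi-\phi_1-\Theta(\pr{\Phi_n}{\cdot})-\pr{\psi_n}{\cdot}.
\]
Put \(s_n=\pr{\Phi_n}{\pi_n}\). Comparing with \(\hat\pi\), we have
\begin{equation}\label{cmp}
(U-\phi-\phi_1)(\pi_n)-\Theta(s_n)\ge(U-\phi)(\hat\pi)-\Theta(\hat s)-\tfrac1n\pr{\chi_0}{\hat\pi}.
\end{equation}
Thus \((s_n)\) is bounded. As \((k+1)\pr{\chi_{R_k}}{\pi_n}\le s_n\) for \(n\ge k\), we may assume that \(\pi_n\to\pi^*\) and \(s_n\to s^*\), with \(s^*\ge\pr{\Phi}{\pi^*}\). Then \eqref{cmp}, upper semicontinuity and the maximality of \(\hat\pi\) force
\[
\pi^*=\hat\pi,\qquad\Theta(s^*)=\Theta(\hat s),\qquad U(\pi_n)\to U(\hat\pi).
\]
By the form of \(\Theta\), we also get \(s^*\Theta'(s^*)=\hat s\,\Theta'(\hat s)\).

For large \(n\), the point \(\pi_n\) is interior to the ball. After making \(\Theta\) affine far to the right of \(s_n\), the function subtracted from \(U\) is a test function. The definition of subsolution and \eqref{lyap} give
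\[
\beta U(\pi_n)\le\overline H^\phi(\pi_n)+C|\Gamma(\pi_n)-\Gamma(\hat\pi)|+C_0s_n\Theta'(s_n)+C/n.
\]
Since \(\overline H^\phi\) is upper semicontinuous, we conclude by letting \(n\to\infty\).
\end{proof}

We can now construct a flow from a viscosity inequality. No growth condition is imposed on \(U\).

\begin{proposition}\label{viab}
Let \(U\) be a \(Y\)-subsolution for \(f\), let \(\bar\pi\in\PP(Y)\) and let \(\eps_0>0\). There is a \(Y\)-flow \(\nu\) on \([0,\infty)\) with \(\pi_0=\bar\pi\) and
\[
U(\bar\pi)\le J_t(\nu)+e^{-\beta t}U(\pi_t)+\eps_0\qquad\text{for all }t\ge0.
\]
\end{proposition}
\begin{proof}
It suffices to construct the flow on \([0,1]\) with error \(3\delta\), for any \(\delta\in(0,1]\). Such flows can then be concatenated, with summable errors.

\textbf{1)} \emph{The scheme.} Choose a weight \(\Phi\) with \(\bar s=\pr{\Phi}{\bar\pi}<\infty\), and consider the compact set
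\[
\KK=\{\pi:\pr{\Phi}{\pi}\le(\bar s+2)e^{C_0}\}.
\]
The function \(U\) is bounded above on \(\KK\). Let \(C_F\) bound \(|F(\nu)|\) and \(|\dot\Gamma(\nu)|\) whenever \(\operatorname{dist}(\pi,\KK)\le1\). For a large integer \(n\), put \(h=1/n\), \(t_k=kh\), \(\eps=\sqrt h\) and \(\Theta(s)=((s-\bar s)^+)^2/(2\eps)\). For \(z\in\ell^2\), define
\[
\Xi(t,z,\pi)=e^{-\beta t}U(\pi)-\frac{|\Gamma(\pi)-z|^2}{2\eps}-\Theta\big(e^{-C_0t}\pr{\Phi}{\pi}\big)-\delta\pr{\bar\eta}{\pi}.
\]
Below, \(C\) denotes constants independent of \(n\) and \(k\).

Set \(z_0=\Gamma(\bar\pi)\). Given \(z_k\) with \(k\le n\), let \(q_k\) maximize \(\Xi(t_k,z_k,\cdot)\) over \(\KK\). Call the maximum \(\Xi_k\), and let \(s_k=e^{-C_0t_k}\pr{\Phi}{q_k}\). Note that \(\Xi_0\ge U(\bar\pi)-\delta\). Suppose, as an induction hypothesis, that
\begin{equation}\label{ind}
\Xi_k\ge U(\bar\pi)-C_F-3.
\end{equation}
Then
\begin{equation}\label{close}
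|U(q_k)|\le C,\qquad|\Gamma(q_k)-z_k|^2+((s_k-\bar s)^+)^2\le C\eps.
\end{equation}
So \(s_k\le\bar s+1\) for large \(n\). Outside \(\KK\), the term containing \(\Theta\) therefore exceeds \(\Theta(s_k)\) by at least \(3/(2\eps)\). The sum of the other terms of \(\Xi\) is upper semicontinuous. It follows that \(q_k\) is a local maximum point in the whole of \(\PP(Y)\).

Apply Lemma \ref{weight} to \(e^{\beta t_k}\Xi(t_k,z_k,\cdot)\), and use Lemma \ref{barrier}(ii). We obtain an admissible \(\nu_k\), with \(W_2(\pi_k,q_k)\le h\), such that
\begin{align}\label{visck}
\beta e^{-\beta t_k}U(q_k)\le{}&e^{-\beta t_k}F(\nu_k)+\frac{(\Gamma(q_k)-z_k)\cdot\dot\Gamma(\nu_k)}{\eps}+C_0s_k\Theta'(s_k)\nonumber\\
&+\delta\big(1-\pr{\Lambda}{\nu_k}\big)+C\eps.
\end{align}
Here we replaced \(\Gamma(\pi_k)\) by \(\Gamma(q_k)\), at a cost of at most \(Ch/\eps=C\eps\). If \(k<n\), set
\[
z_{k+1}=z_k+h\dot\Gamma(\nu_k).
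\]

\textbf{2)} \emph{The estimate.} We have \(\Xi_{k+1}\ge\Xi(t_{k+1},z_{k+1},q_k)\). Since \(\Theta'\) is \(\eps^{-1}\)-Lipschitz, Taylor's formula and \eqref{close} give
\[
\Xi_{k+1}\ge\Xi_k+h\Big[-\beta e^{-\beta t_k}U(q_k)+\frac{(\Gamma(q_k)-z_k)\cdot\dot\Gamma(\nu_k)}{\eps}+C_0s_k\Theta'(s_k)\Big]-\frac{Ch^2}{\eps}.
\]
By \eqref{visck},
\[
\Xi_{k+1}\ge\Xi_k-he^{-\beta t_k}F(\nu_k)+\delta h\big(\pr{\Lambda}{\nu_k}-1\big)-Ch\eps.
\]
Summing these inequalities, we recover \eqref{ind} at step \(k+1\) as soon as \(C\eps\le1\). The scheme is therefore well defined for large \(n\). Since \(\Xi_k\le e^{-\beta t_k}U(q_k)+\delta\), the same sum gives, for \(k\le n\),
\begin{equation}\label{sum}
U(\bar\pi)+\delta h\sum_{j<k}\pr{\Lambda}{\nu_j}\le h\sum_{j<k}e^{-\beta t_j}F(\nu_j)+e^{-\beta t_k}U(q_k)+3\delta+C\eps.
\end{equation}

\textbf{3)} \emph{The limit.} We apply Proposition \ref{compact} to \(\nu^n_t=\nu_{\lfloor nt\rfloor}\). Hypothesis (i) holds because \(q_k\in\KK\). Hypothesis (ii) follows from \eqref{close} and the identity \(z_k=\Gamma(\bar\pi)+\int_0^{t_k}\dot\Gamma(\nu^n_s)\,ds\). Hypothesis (iii) follows from \eqref{sum} with \(k=n\), since \(\delta\) is fixed.

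The limit is a \(Y\)-flow. It starts from \(\bar\pi\) by \eqref{close}, and \(q_{\lfloor nt\rfloor}\to\pi_t\) for each \(t\). Drop the term containing \(\Lambda\) in \eqref{sum} and use the upper semicontinuity of \(U\). This gives the required inequality on \([0,1]\).
\end{proof}

\begin{theorem}[Optimality principles]\label{OP}
Assume \Hbeta, and \Hmeas\ or \Hlip.
\begin{enumerate}
\item[(a)] An upper semicontinuous \(u:\PP(\R^d)\to\R\) is a viscosity subsolution if and only if, for every \(\mu_0\) and \(\eps>0\), some \(\nu\in\RR(\mu_0)\) satisfies
\begin{equation}\label{sub}
u(\mu_0)\le J_t(\nu)+e^{-\beta t}u(\mu_t)+\eps\qquad\text{for all }t\ge0.
\end{equation}
\item[(b)] A lower semicontinuous \(w:\PP(\R^d)\to\R\) is a viscosity supersolution if and only if every relaxed flow satisfies
\begin{equation}\label{super}
w(\mu_0)\ge J_t(\nu)+e^{-\beta t}w(\mu_t)\qquad\text{for all }t\ge0.
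\end{equation}
More generally, if a function \(w\) satisfies \eqref{super} and its lower semicontinuous envelope \(w_*\) is finite, then \(w_*\) is a supersolution.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Necessity is Proposition \ref{viab} with \(Y=\R^d\). For sufficiency, let \(u-\phi\) have a local maximum equal to \(0\) at \(\mu_0\), and suppose that \(\overline H^\phi(\mu_0)<\beta u(\mu_0)\). Then there are \(\gamma>0\) and a ball around \(\mu_0\) on which \(u\le\phi\), and on which \(H^\phi(\nu)\le\beta\phi(\mu)-\gamma\) for admissible \(\nu\). By \eqref{moments}, all flows from \(\mu_0\) stay in the ball up to a common time \(\tau>0\). By \eqref{chain}, they all satisfy
\[
J_\tau(\nu)+e^{-\beta\tau}u(\mu_\tau)\le u(\mu_0)-\gamma\int_0^\tau e^{-\beta s}\,ds.
\]
This contradicts \eqref{sub} for small \(\eps\).

(b) Let \(w\) be a supersolution. Apply Proposition \ref{viab} to \(-w\) and \(-f\), with \(Y=\R^d\times A\). By Lemma \ref{frozen}, the flow obtained does not depend on \(\eps_0\). So \eqref{super} holds along every frozen flow. Applying it on successive intervals, we get \eqref{super} for every step control. Proposition \ref{step} and lower semicontinuity extend it to every relaxed flow.

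Conversely, let \(w\) satisfy \eqref{super}, and suppose that \(w_*\) is not a supersolution. Then there are \(\hat\nu\), a test function \(\phi\) with \(\phi(\hat\nu)=w_*(\hat\mu)\), and \(\gamma>0\), with the following property. On a ball around \(\hat\nu\) we have \(w_*(\mu)\ge\phi(\nu)\), and \(H^\phi(\nu)\ge\beta\phi(\nu)+\gamma\) for admissible \(\nu\).

Choose \(\mu^n_0\to\hat\mu\) with \(w(\mu^n_0)\to w_*(\hat\mu)\). Gluing optimal couplings with \(\hat\nu\), we find \(\nu^n_0\to\hat\nu\) with marginals \(\mu^n_0\). For large \(n\), the frozen flows from \(\nu^n_0\) stay in the ball up to a common time \(\tau>0\). By \eqref{super} and \eqref{chain},
\[
w(\mu^n_0)\ge\phi(\nu^n_0)+\gamma\int_0^\tau e^{-\beta s}\,ds.
\]
Letting \(n\to\infty\) gives a contradiction.
\end{proof}

In particular, when \Hmeas\ and \Hlip\ both hold, the two classes of test functions define the same sub- and supersolutions.

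\subsection{Hamilton-Jacobi-Bellman equation and value function}
\begin{theorem}\label{exist}
Assume \Hbeta, and \Hmeas\ or \Hlip. Then \(v\) is continuous and is a viscosity solution to \eqref{HJB}.
\end{theorem}
\begin{proof}
Let \(\mu^n_0\to\mu_0\), and choose \(1/n\)-optimal flows from \(\mu^n_0\). Apply Proposition \ref{compact} on \([0,T]\) and extend the limit flow to \([0,\infty)\). By \eqref{tail},
\[
\limsup_nv(\mu^n_0)\le v(\mu_0)+Ce^{-(\beta-\kappa)T}.
\]
Hence \(v\) is upper semicontinuous. Every \(\eps\)-optimal flow satisfies \eqref{sub} with \(u=v\), so \(v\) is a subsolution.

By \eqref{DPP}, \(v\) satisfies \eqref{super}. Theorem \ref{OP}(b) shows that \(v_*\) is a supersolution, and then that \(v_*\) satisfies \eqref{super} too. Letting \(t\to\infty\) and using \eqref{tail}, we get \(v_*(\mu_0)\ge J_\infty(\nu)\) for all \(\nu\in\RR(\mu_0)\). Thus \(v_*=v\).
\end{proof}

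\subsection{Uniqueness of the solution}
We come to the main result.

\begin{theorem}\label{main}
Assume \Hbeta, and \Hmeas\ or \Hlip. For a continuous function \(\rho:\PP(\R^d)\to[1,\infty)\), the following are equivalent.
\begin{enumerate}
\item[(i)] If \(u\) is a viscosity subsolution, \(w\) is a viscosity supersolution and \(u-w\le C\rho\) for some constant \(C\), then \(u\le w\).
\item[(ii)] Every relaxed flow satisfies \(\liminf_{t\to\infty}e^{-\beta t}\rho(\mu_t)=0\).
\end{enumerate}
When they hold, \(v\) is the only viscosity solution \(u\) with \(\sup|u-v|/\rho<\infty\).

Comparison holds with no growth restriction at all if and only if, for every relaxed flow, \(\mu_t\) has a cluster point in \(\PP(\R^d)\) as \(t\to\infty\).
\end{theorem}
\begin{proof}
Let \(u\) be a subsolution and \(w\) a supersolution. Fix \(\mu_0\) and \(\eps>0\). Along the flow of Theorem \ref{OP}(a), subtracting \eqref{super} from \eqref{sub} gives
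\[
(u-w)(\mu_0)\le e^{-\beta t}(u-w)(\mu_t)+\eps\qquad\text{for all }t\ge0.
\]
Hence (ii) implies (i). If instead \(\mu_{t_n}\) converges for some \(t_n\to\infty\), then \((u-w)(\mu_{t_n})\) is bounded above by upper semicontinuity, and again \((u-w)(\mu_0)\le\eps\). The uniqueness statement follows from (i) and Theorem \ref{exist}.

For the converse statements, let \(\nu\) be a relaxed flow such that \(\mu_t\) has no cluster point as \(t\to\infty\). Set
\[
y(t)=e^{\beta t}\big(v(\mu_0)+1-J_t(\nu)\big).
\]
By \eqref{DPP} and the inequality \(v(\mu_t)\ge e^{\beta t}(J_\infty(\nu)-J_t(\nu))\),
\begin{equation}\label{gap}
e^{\beta t}\le y(t)-v(\mu_t)\le e^{\beta t}\big(v(\mu_0)+1-J_\infty(\nu)\big).
\end{equation}
Define \(u(\mu)=\max\{y(t):\mu_t=\mu\}\) if \(\mu\) lies on the curve, and \(u(\mu)=v(\mu)\) otherwise. The map \(t\mapsto\mu_t\) is continuous and proper. So the maximum exists and, since \(u\ge v\) and \(v\) is continuous, \(u\) is upper semicontinuous.

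At a point of the curve where \(u(\mu_t)=y(t)\), the flow shifted by \(t\) satisfies \eqref{sub}. Off the curve, any \(\eps\)-optimal flow satisfies \eqref{sub}, because \(u\ge v\). By Theorem \ref{OP}, \(u\) is a subsolution. As \(u(\mu_0)>v(\mu_0)\), unrestricted comparison fails.

Finally, suppose that (ii) fails along \(\nu\). Then \(\rho(\mu_t)\ge c_0e^{\beta t}\) for some \(c_0>0\), so \(\mu_t\) has no cluster point. By \eqref{gap}, the subsolution just constructed satisfies \(u-v\le C\rho\). Thus (i) fails.
\end{proof}

\begin{corollary}\label{cor}
Assume \Hmeas\ or \Hlip, and let \(\beta>0\).
\begin{enumerate}
\item[(a)] If \(f\) is bounded, \(v\) is the unique bounded viscosity solution.
\item[(b)] If \eqref{kappa} holds with \(\kappa<\beta\), \(v\) is the unique viscosity solution of at most quadratic growth.
\item[(c)] If \(b\) and \(\sigma\) are bounded, \(\gamma>0\) and \(\gamma\|b\|_\infty<\beta\), then \(v\) is the unique viscosity solution that satisfies \(|u(\mu)|\le C\exp(\gamma\|\mu\|_2)\) for some \(C\).
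\end{enumerate}
\end{corollary}
\begin{proof}
In each case \Hbeta\ holds. Take \(\rho=1\), \(\rho=1+\|\mu\|_2^2\) and \(\rho=\exp(\gamma\|\mu\|_2)\), respectively. For (c), note that \(\|\mu_t\|_2\le\|\mu_0\|_2+\|b\|_\infty t+\|\sigma\|_\infty\sqrt t\).
\end{proof}

The hypotheses of \cite[Theorem 5.14]{Ruda} imply \Hlip\ with bounded coefficients. By Remarks \ref{samevalue} and \ref{samedef}, that theorem is a special case of (a). The following examples show the limits of our results.

\begin{example}
The exponent in (c) is optimal. Let \(d=1\), \(b\equiv b_0>0\), \(\sigma\equiv1\) and \(f\equiv0\), so that \(v=0\). The continuous function \(u(\mu)=\exp(\beta\pr{x}{\mu}/b_0)\) satisfies \(u(\mu_t)=e^{\beta t}u(\mu_0)\) along all flows. By Theorem \ref{OP} it is a second solution, and \(u(\mu)\le\exp(\beta\|\mu\|_2/b_0)\). \qed
\end{example}

\begin{example}\label{exsmooth}
Under \Hmeas, the term \(\eta\) cannot be omitted from the test functions in Definition \ref{defvisc}. Let \(b=0\), \(\sigma=I\) and \(f=\one_E(x)\), where the Borel set \(E\) and its complement both meet every ball in positive measure. Near any measure there are absolutely continuous measures with \(F=1\), and others with \(F=0\). For \(\phi\in\TF(Y)\), the function \(H^\phi-F\) extends continuously to all \(\nu\). By \eqref{chain}, it is nonnegative at local minima of \(\phi\) and nonpositive at local maxima. With these test functions alone, every constant in \([0,1/\beta]\) would be a solution. \qed
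\end{example}

\begin{example}\label{exvmo}
Condition (M2) cannot be omitted when \(d\ge3\). Let \(A\) be a singleton and \(b=0\). Nadirashvili \cite{Nad} constructed a bounded, measurable, uniformly elliptic \(c(x)\) for which the martingale problem has more than one solution. Uniqueness of marginals from every point would imply uniqueness in law, so two distinct flows start from some Dirac mass. Their gains differ for some \(f\in C_c(\R^d)\) and some \(\beta>0\).

Flows exist from every initial law by Krylov's existence theorem. Condition (M2) is not used in Proposition \ref{compact}, nor in the sufficiency part of Theorem \ref{OP}(a). The first part of the proof of Theorem \ref{exist}, applied to \(f\) and \(-f\), then shows that \(\sup_{\RR(\mu)}J_\infty\) is a bounded subsolution and \(\inf_{\RR(\mu)}J_\infty\) is a bounded supersolution. Comparison fails for this pair. \qed
\end{example}

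\appendix
\section{Step controls: technical results}\label{app}
We begin with a change of measure argument under \Hmeas. Fix \(T\) and an initial law \(\mu_0\). Let \(\vartheta=(\vartheta_t)_{t\le T}\) be a Borel curve in \(\PP(\R^d)\) with bounded second moments. A \emph{\(\vartheta\)-solution} is a weak solution to
\[
dX_t=b(X_t,\vartheta_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dB_t,\qquad\Prob_{X_0}=\mu_0.
\]
Fix a \(\bar\vartheta\)-solution under \(\Prob\). Girsanov's theorem, with the bounded kernel
\[
\sigma^Tc^{-1}(X_t,\alpha_t)\big(b(X_t,\vartheta_t,\alpha_t)-b(X_t,\bar\vartheta_t,\alpha_t)\big),
\]
gives a measure \(\Prob^\vartheta\) under which \((X,\alpha)\) is a \(\vartheta\)-solution. Let \(\Psi(\vartheta)_t\) be the law of \(X_t\) under \(\Prob^\vartheta\). Its second moment is bounded in terms of \(T\), \(\mu_0\) and the bounds on \(b,\sigma\).

Let \(Z,Z'\) be the densities of \(\Prob^\vartheta,\Prob^{\vartheta'}\) on \(\FF_t\). By the Cauchy-Schwarz inequality,
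\[
\big(\E[(1+|X_t|)|Z-Z'|]\big)^2\le C\,\E\big[(\sqrt Z-\sqrt{Z'})^2\big]\le C\,\E[Z\log(Z/Z')].
\]
Computing the relative entropy, we obtain
\begin{align}\label{gir}
&\|\Psi(\vartheta)_t-\Psi(\vartheta')_t\|_*^2+\|\Prob^\vartheta-\Prob^{\vartheta'}\|^2_{TV(\FF_t)}\nonumber\\
&\qquad\le C\,\E^\vartheta\int_0^t|b(X_s,\vartheta_s,\alpha_s)-b(X_s,\vartheta'_s,\alpha_s)|^2\,ds,
\end{align}
with \(C\) independent of the solution that we fixed. By (M4), the right-hand side is at most \(C\int_0^t\|\vartheta_s-\vartheta'_s\|_*^2\,ds\). The Picard iterates therefore converge uniformly in \(\|\cdot\|_*\), and their limit has bounded second moments by Fatou's lemma. So \(\Psi\) has a fixed point \(\vartheta\), which is unique by Gronwall's lemma. Under \(\Prob^\vartheta\), the pair \((X,\alpha)\) solves \eqref{state}.

\begin{proof}[Proof of Lemma \ref{frozen}]
Recall that frozen flows are exactly the flows of weak controls that are constant in time. Under \Hlip, the claim is thus the usual well-posedness of Lipschitz McKean-Vlasov equations \cite[Theorem 4.21]{CD}.

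Assume \Hmeas\ and fix \(T\). For existence, take any \(\bar\vartheta\). By (T4) there is a \(\bar\vartheta\)-solution with constant \(\alpha\) and \((X_0,\alpha)\sim\nu_0\). Then pass to the fixed point of \(\Psi\).

For uniqueness, let \(\nu,\nu'\) be frozen flows from \(\nu_0\). Realize \(\nu\) by a \(\mu\)-solution with constant \(\alpha\), and build \(\Psi\) from it. By (T4), applied conditionally on \((X_0,\alpha)\), the law of \((X_t,\alpha)\) under \(\Prob^{\mu'}\) is \(\nu'_t\). So \(\mu\) and \(\mu'\) are both fixed points of \(\Psi\). Hence \(\mu=\mu'\), and then \(\nu=\nu'\).
\end{proof}

We turn to Proposition \ref{step}. By Proposition \ref{compact}, it suffices to find step controls with initial law \(\mu_0\) such that \(dt\,\nu^n_t\to dt\,\nu_t\) weakly. Let \(\bar X\) be the process associated with \(\nu\) by (T1).

\begin{proof}[Proof of Proposition \ref{step} under \Hmeas]
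\textbf{1)} We first keep the curve \(\mu=(\mu_t)\) fixed in the drift, and argue by convex duality as in \cite{FV}. Let \(\mathcal C\) be the set of measures \(dt\,\Prob_{(X_t,\alpha_t)}\), where \((X,\alpha)\) is a \(\mu\)-solution and \(\alpha\) is a step process. This set is convex, since one may choose between two solutions by tossing a coin at time \(0\).

We claim that \(dt\,\nu_t\) lies in the weak closure of \(\mathcal C\). By the Hahn-Banach theorem, it is enough to show, for every bounded continuous \(g(t,x,a)\), that
\begin{equation}\label{HB}
\int_0^T\pr{g(t,\cdot)}{\nu_t}\,dt\le\sup\ \E\int_0^Tg(t,X_t,\alpha_t)\,dt,
\end{equation}
where the supremum is over the solutions that define \(\mathcal C\).

Fix \(\eps>0\). For a ball \(D\), let \(\tau\) be the minimum of \(T\) and the exit time from \(D\). Choose \(D\) so large that \(T\|g\|_\infty\Prob(\tau<T)\le\eps\) for \(\bar X\) and for all \(\mu\)-solutions. Let \(V\) be given by (T3) with \(\tilde b(t,x,a)=b(x,\mu_t,a)\), and set
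\[
\ell(t,x,a)=-\partial_tV-\tilde b\cdot DV-\tfrac12\operatorname{tr}(cD^2V)-g.
\]
Extend \(V\) and \(\ell\) by \(0\) for \(x\notin D\). Then \(\min_a\ell=0\) almost everywhere, and \(\bar\ell=\max_a\ell\) belongs to \(L^p\). It\^o's formula up to \(\tau\) gives, for \(\bar X\) and for any \(\mu\)-solution respectively,
\begin{align*}
\int_0^T\pr{g(t,\cdot)}{\nu_t}\,dt&\le\pr{V(0,\cdot)}{\mu_0}+\eps,\\
\E\int_0^Tg(t,X_t,\alpha_t)\,dt&\ge\pr{V(0,\cdot)}{\mu_0}-\eps-\E\int_0^T\ell(t,X_t,\alpha_t)\,dt.
\end{align*}

It remains to make the last term small. Take a Borel minimizer of \(\ell(t,x,\cdot)\). Approximate it in measure on \((0,T)\times D\) by \(A\)-valued functions that are constant on each of finitely many boxes and on the complement of their union. By dominated convergence, one of these, say \(\tilde a\), satisfies \(\|\ell(\cdot,\cdot,\tilde a)\|_{L^p}\le\eps\). It is locally constant off a compact null set \(S\). Let \(S_r\) be the \(r\)-neighbourhood of \(S\).

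On a grid of mesh \(h\le1\), use (T4) to construct a \(\mu\)-solution with \(\alpha_t=\tilde a(t_k,X_{t_k})\) on \([t_k,t_{k+1})\). If \(\alpha_t\ne\tilde a(t,X_t)\), then either \((t,X_t)\in S_r\) or \(h+|X_t-X_{t_k}|\ge r\). By (T2) and Markov's inequality, for all \(R,r>0\),
\[
\E\int_0^T\ell(t,X_t,\alpha_t)\,dt\le C\eps+C\|\bar\ell\,\one_{\{\bar\ell>R\}}\|_{L^p}+CR\Big(|S_r|^{1/p}+\frac{\sqrt h}{r}\Big),
\]
with \(C\) independent of \(D\). Let \(h\to0\), then \(r\to0\), then \(R\to\infty\). Since \(\eps\) is arbitrary, \eqref{HB} follows.

\textbf{2)} We now restore the dependence on the law. By step 1, there are \(\mu\)-solutions \((X^n,\alpha^n)\) under measures \(\Prob^n\), with \(\alpha^n\) a step process, such that \(dt\,\Prob^n_{(X^n_t,\alpha^n_t)}\to dt\,\nu_t\). The laws \(\vartheta^n_t\) of \(X^n_t\) are equicontinuous in \(t\) and lie in a fixed compact subset of \(\PP(\R^d)\), because the coefficients are bounded. Hence \(\vartheta^n\to\mu\) uniformly.

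For almost every \(t\), \(\mu_t\) is absolutely continuous. For such \(t\) and every \(x\), (M3) and the compactness of \(A\) give
\[
k_n(t,x):=\sup_{a\in A}|b(x,\vartheta^n_t,a)-b(x,\mu_t,a)|^2\to0.
\]
The functions \(k_n\) are uniformly bounded. By (T2) on large balls and tightness, \(\eps_n:=\E^n\int_0^Tk_n(t,X^n_t)\,dt\) tends to \(0\).

Build \(\Psi\) from the \(n\)-th solution, so that \(\Psi(\mu)=\vartheta^n\). Let \(\mu^n\) be its fixed point and \(\mathbb Q^n\) the corresponding measure. By \eqref{gir} and (M4),
\[
\|\vartheta^n_t-\mu^n_t\|_*^2+\|\Prob^n-\mathbb Q^n\|^2_{TV(\FF_t)}\le C\eps_n+C\int_0^t\|\vartheta^n_s-\mu^n_s\|_*^2\,ds.
\]
Gronwall's lemma shows that \(\|\Prob^n-\mathbb Q^n\|_{TV(\FF_T)}\to0\). Under \(\mathbb Q^n\), the pair \((X^n,\alpha^n)\) is a step control for \eqref{state}, and its flow has the required limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{step} under \Hlip]
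This is a version of the classical chattering argument; see \cite{Lacker} for the McKean-Vlasov case. Write \(\nu_t(da\,|\,x)\) as the image of Lebesgue measure on \([0,1]\) under \(\theta\mapsto\mathbf a(t,x,\theta)\), with \(\mathbf a\) Borel, and set \(\gamma_t(\theta)=\mathbf a(t,\bar X_t,\theta)\). By martingale representation \cite{EKM}, an extension of the probability space carries an \(\R^m\)-valued white noise \(\mathcal W\) on \([0,T]\times[0,1]\) such that
\[
d\bar X_t=\int_0^1b(\bar X_t,\Prob_{\bar X_t},\gamma_t(\theta))\,d\theta\,dt+\int_0^1\sigma(\bar X_t,\Prob_{\bar X_t},\gamma_t(\theta))\,\mathcal W(dt,d\theta).
\]
The image of \(dt\,d\theta\,d\Prob\) under \((t,\bar X_t,\gamma_t(\theta))\) is \(dt\,\nu_t\).

The predictable field \(\gamma\) is a limit in measure of fields of the following form: for some integer \(l\) and some uniform grid \((t_k)\), the field equals an \(A\)-valued, \(\FF_{t_k}\)-measurable variable \(\gamma^i_k\) on \((t_k,t_{k+1}]\times I_i\), where \(I_i=(\frac{i-1}{l},\frac il]\). By Gronwall's lemma and dominated convergence, the corresponding solutions converge to \(\bar X\) in \(L^2\), uniformly in time. It thus suffices to approximate the image measure above when \(\gamma\) has this form. The mesh \(h\) of the grid may then be refined at will.

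Cut \([t_k,t_{k+1})\) into \(l\) equal parts. On the \(i\)-th part, which starts at \(s=t_k+(i-1)h/l\), define
\[
\alpha=\gamma^i_k,\qquad B_{s+r}-B_s=\mathcal W\big((t_k,t_k+lr]\times I_i\big),\quad0\le r\le h/l.
\]
Consider the filtration generated at time \(t\in[t_k,t_{k+1})\) by \(\FF_{t_k}\) and \((B_r)_{r\le t}\). For this filtration \(B\) is a Brownian motion and \(\alpha\) is an adapted step process. Let \(X^h\) solve \eqref{state} with these data and \(X^h_0=\bar X_0\).

Freezing the state and its law at the times \(t_k\) leads, for both \(\bar X\) and \(X^h\), to the same Euler scheme:
\[
\xi_{k+1}=\xi_k+\sum_{i=1}^l\Big[\frac hl\,b(\xi_k,\Prob_{\xi_k},\gamma^i_k)+\sigma(\xi_k,\Prob_{\xi_k},\gamma^i_k)\,\mathcal W\big((t_k,t_{k+1}]\times I_i\big)\Big].
\]
The standard Lipschitz error estimate therefore gives \(\sup_t\E|X^h_t-\bar X_t|^2\le Ch\). Since \(\alpha\) spends a fraction \(1/l\) of each interval at each \(\gamma^i_k\), the measures \(dt\,\Prob_{(X^h_t,\alpha_t)}\) converge to the image measure as \(h\to0\).
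\end{proof}

\end{document}
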